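# Online Kernel Classification: Linear and Quadratic Programming Margins Have the Same Complexity up to Logarithms

Claude

*Autonomous unpublished manuscript*

The quadratic programming SVM measures a classifier by its squared kernel norm, and the linear programming SVM by the $\ell^1$ norm of its coefficients. Data separated with quadratic budget $R$ can be separated with linear budget $R$. In the other direction the budget may have to be squared, and this square appears in the Perceptron and Winnow bounds for the linear model. We show that it does not appear in the complexity of learning. For every Mercer kernel bounded by 1 on a set of $N$ inputs known in advance, the optimal mistake bounds of the two models equal the same effective dimension, up to a factor of order $\log R+\sqrt{\log N}$, provided $R$ is large enough to fit one point. Their minimax regrets agree in a similar way once the horizon exceeds this dimension. The bounds for the linear model are achieved with polynomially many convex programs. We also obtain a mistake bound of order $R\sqrt{\log N}$, which is optimal in the worst case.

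## 1 Introduction

The number of mistakes made by the kernel Perceptron is controlled by the optimal value of a support vector machine (SVM) (Novikoff 1962). The SVM in this statement is the quadratic programming one. This paper finds the corresponding theory for the linear programming SVM of Vapnik (1998), and compares the two kernel by kernel.

Let $X$ be a set of $N$ points, for instance a pool of unlabeled data. Compact sets are treated in Corollary 2.1. Let $K:X\times X\to\mathbb R$ be a nonzero *Mercer kernel*, that is, symmetric and positive semidefinite. Write $K_x=K(x,\cdot)$ and $\kappa^2=\max_xK(x,x)$. The reproducing kernel Hilbert space $\mathcal H_K$ is the span of the functions $K_x$, with $\langle f,K_x\rangle_K=f(x)$.

Let $V(y,t)=(1-yt)_+$ be the hinge loss. Given examples $(x_i,y_i)\in X\times\{1,-1\}$, the linear programming SVM (LP-SVM) solves

$$\min_{\alpha\in\mathbb R_+^m,\ b\in\mathbb R}\Big\{\frac1m\sum_{i=1}^mV\Big(y_i,\sum_{j=1}^m\alpha_jy_jK(x_i,x_j)+b\Big)+\frac1C\sum_{j=1}^m\alpha_j\Big\}.\tag{1.1}$$

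The quadratic programming SVM (QP-SVM) penalizes the squared norm of the kernel expansion instead. Set

$$\Omega(f)=\min\Big\{\sum_{t\in X}|c_t|:\ f=\sum_{t\in X}c_tK_t\Big\}.$$

A budget $R>0$ gives the two hypothesis sets

$$\mathcal L_R=\{f\in\mathcal H_K:\Omega(f)\le R\},\qquad \mathcal Q_R=\{f\in\mathcal H_K:\|f\|_K^2\le R\}.$$

Coefficients of both signs are allowed in $\mathcal L_R$, so upper bounds for it also cover the expansions in (1.1).

Wu and Zhou (2005) connected the two models by a *stepping stone*. Its hard margin form says that examples separated by $\mathcal Q_R$ are also separated by $\mathcal L_R$. To estimate the capacity of the linear model, they returned to the Hilbert space through the inclusion

$$\mathcal L_R\subset\mathcal Q_{\kappa^2R^2}.\tag{1.2}$$

The round trip squares the budget, and (1.2) cannot be improved as an inclusion. They asked for other tools that might show an advantage of the linear model.

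We prove that $\mathcal L_R$ is no harder to learn than $\mathcal Q_R$, apart from logarithms. Thus the additional data sets that the linear model separates come almost for free. This holds for each kernel and budget separately, and for examples chosen by an adversary.

The main tool is a new learner. It averages SVM solutions that are regularized toward a variable point instead of the origin. Its loss is governed by a Gaussian volume of the hypothesis set, whose logarithm grows at most linearly in $R$. The stepping stone then supplies the matching lower bound.

## 2 Main Results

The learner knows $X$ and $K$. In round $i$ it receives $x_i\in X$, makes a prediction, and is told $y_i$. Points may be repeated.

**Definition 2.1.** A finite sequence of examples is *separated* by a set $\mathcal F$ if some $f\in\mathcal F$ satisfies $y_if(x_i)\ge1$ for all $i$. The *mistake bound* $\mathcal M(\mathcal F)$ is the least number of mistakes that a deterministic learner can guarantee on all such sequences. The *minimax regret* is

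$$\mathrm{Reg}_m(\mathcal F)=\inf\ \sup\Big\{\sum_{i=1}^mV(y_i,p_i)-\min_{f\in\mathcal F}\sum_{i=1}^mV(y_i,f(x_i))\Big\}.$$

Here the infimum is over deterministic learners with predictions $p_i\in[-1,1]$, and the supremum is over all sequences of length $m$.

Novikoff's theorem gives $\mathcal M(\mathcal Q_R)\le\kappa^2R$, and hence $\mathcal M(\mathcal L_R)\le\kappa^4R^2$ by (1.2). Algorithms of the Winnow type (Littlestone 1988) are designed for $\ell^1$ constraints, but give $O(\kappa^4R^2\log 2N)$. The corresponding regret bounds are of order $\kappa^2R\sqrt m$ or larger (Cesa-Bianchi and Lugosi 2006). Second order methods (Cesa-Bianchi et al. 2005) exploit the spectrum of $K$, but reach $\mathcal L_R$ through (1.2).

Some results on static approximation suggest that the square is wasteful. Smola et al. (2000) estimated entropy numbers of $\ell^1$ kernel expansions from a Mercer expansion. Discrepancy methods give short approximations of kernel averages (Phillips and Tai 2020). Covers of this kind can be turned into online learners, but these keep exponentially many experts. We seek an efficient learner and a matching lower bound for every kernel. Both are expressed through a worst case version of the effective dimension (cf. Zhang 2005).

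**Definition 2.2.** For a probability measure $\mu$ on $X$, let $\lambda_j(\mu)$ be the eigenvalues of $T_\mu=\sum_x\mu(x)K_x\otimes K_x$. The *effective dimension* at budget $R$ is

$$d(R)=\max_\mu\sum_j\min\{1,R\lambda_j(\mu)\}.$$

If $\kappa^2R\ge1$, then $1\le d(R)\le\min\{\kappa^2R,\dim\mathcal H_K\}$. Our logarithmic factor is

$$\Lambda=\max\big\{\log(1+2\kappa^2R),\ 2\sqrt{\log 2N}\big\}.$$

**Theorem 1.** *For every Mercer kernel on $N$ points and every $R\ge\kappa^{-2}$,*

$$\frac{d(R)}{16}\le\mathcal M(\mathcal Q_R)\le\mathcal M(\mathcal L_R)\le10\,\Lambda\,d(R).$$

The soft margin version needs no separability.

**Theorem 2.** *For every Mercer kernel on $N$ points, $R\ge\kappa^{-2}$ and $m\ge d(R)$, both $\mathcal F=\mathcal L_R$ and $\mathcal F=\mathcal Q_R$ satisfy*

$$\tfrac18\sqrt{m\,d(R)}\le\mathrm{Reg}_m(\mathcal F)\le\sqrt{8\Lambda\,m\,d(R)}.$$

An argument through (1.2) would involve $d(\kappa^2R^2)$. When $d$ grows like a power, this is of the order of $d(R)^2$.

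**Proposition 2.1.** *With confidence $1-\varepsilon$, the upper bounds for $\mathcal L_R$ in Theorems 1 and 2 can be achieved over $m$ rounds, with 1 added to the regret. This requires one semidefinite program and a number of convex quadratic programs that is polynomial in $N$, $m$, $\kappa^2R$ and $1/\varepsilon$.*

The next result is the analogue of Novikoff's theorem for (1.1). It includes the offset, and the learner need not know a budget.

**Theorem 3.** *Let $K$ be a Mercer kernel on $N$ points and $\ell=\sqrt{\log(2N+2)}$. There is a learner whose number of mistakes on any sequence of any length $m$ is at most*

$$5\min_{f\in\mathcal H_K,\,b\in\mathbb R}\Big\{\sum_{i=1}^mV(y_i,f(x_i)+b)+8\ell\kappa^2\,\Omega(f)\Big\}+24\ell.$$

*The minimum is at most $m$ times the optimal value of* (1.1) *with $C=m/(8\ell\kappa^2)$.*

If adaptation to the spectrum is not required, one linear program per round suffices. It is a budgeted LP-SVM with a random linear term. Let $\pi(t)=\max\{-1,\min\{1,t\}\}$ be the projection used by Wu and Zhou (2005).

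**Theorem 4.** *Let $K$ be a Mercer kernel on $N$ points, $\omega=\kappa^2R\sqrt{2\log2N}$ and $\sigma=\sqrt{m/\omega}$. Draw a centered Gaussian vector $(G_t)_{t\in X}$ with covariance $\kappa^2K$. In round $i$, let $f_i=\sum_tc_tK_t$ minimize*

$$\sum_{l<i}V(y_l,f(x_l))-\sigma\sum_tc_tG_t\qquad\text{subject to}\quad\sum_t|c_t|\le R.$$

*Then, for every sequence fixed in advance,*

$$\mathbf E\sum_{i=1}^mV\big(y_i,\pi(f_i(x_i))\big)\le\min_{f\in\mathcal L_R}\sum_{i=1}^mV(y_i,f(x_i))+2\sqrt{m\omega}.$$

These results are proved in Section 6. Their dependence on $N$ cannot be improved.

**Example.** Let $n\ge2$ and $1\le k\le2^n$. In each of $k$ mutually orthogonal copies of $\mathbb R^n$, take the $n$ basis vectors and the $2^n$ vectors with entries $\pm1/\sqrt n$. Use the linear kernel on these points. Then $\kappa=1$ and $\log2N\le4n$.

Put $R=k\sqrt n$. By choosing one center with coefficient $\sqrt n$ in each copy, a function in $\mathcal L_R$ can take any prescribed values $\pm1$ on the $kn$ basis vectors. Lemma 3.4 below gives

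$$\mathcal M(\mathcal L_R)\ge kn\ge\tfrac12R\sqrt{\log2N},\qquad \mathrm{Reg}_m(\mathcal L_R)\ge\tfrac12\sqrt{knm}\quad(m\ge kn).$$

On the other hand, $\mathcal M(\mathcal Q_R)\le R$ and $d(R)\le R$. So the term $\sqrt{\log 2N}$ in $\Lambda$ is necessary, and Theorems 3 and 4 are optimal here up to constants.

Theorem 1 extends to networks with free centers. These are discussed by Wu and Zhou (2005) and Song et al. (2013).

**Corollary 2.1.** *Let $K$ be a continuous Mercer kernel on a compact metric space $X$, and let $R\ge\kappa^{-2}$. Define $\mathcal L_R$ by finite expansions with arbitrary centers, and $d(R)$ by a supremum over finitely supported measures. Suppose $X_0\subset X$ has $N$ points and every $x$ has some $x'\in X_0$ with $\|K_x-K_{x'}\|_K\le1/(4\kappa R)$. Then*

$$\frac{d(R)}{16}\le\mathcal M(\mathcal Q_R)\le\mathcal M(\mathcal L_R)\le20\,d(R)\max\big\{\log(1+4\kappa^2R),\,2\sqrt{\log2N}\big\}.$$

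*Proof.* The first inequality follows from Theorem 1 on finite subsets, and the second from Lemma 3.1. Let $f\in\mathcal L_R$, and obtain $f_0$ by moving each center $t$ to $t'$. Then

$$|f(x)-f_0(x')|\le\kappa\|f-f_0\|_K+\|f_0\|_K\|K_x-K_{x'}\|_K\le\tfrac12.$$

If $f$ separates the examples $(x_i,y_i)$, then $2f_0$ separates the examples $(x_i',y_i)$. Apply Theorem 1 on $X_0$ with budget $2R$, and use $d(2R)\le2d(R)$. The budget is admissible because the constant $\kappa$ of $X_0$ is at least $3\kappa/4$. □

For independent samples no pool has to be given in advance.

**Corollary 2.2.** *Let $K$ be a continuous Mercer kernel on a compact metric space, and let $\ell=\sqrt{\log(2m+4)}$. There is a randomized rule using $m$ independent examples whose expected misclassification error, for every distribution, is at most*

$$5\,\mathbf E\,v+\frac{24\ell}{m+1}.$$

*Here $v$ is the optimal value of* (1.1) *for $m+1$ independent examples and $C=(m+1)/(8\ell\kappa^2)$.*

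*Proof.* To classify $x$, take the pool $\{x_1,\dots,x_m,x\}$. Choose $i$ uniformly from $\{0,\dots,m\}$, give the first $i$ examples to the learner of Theorem 3, and use its prediction at $x$. The pool does not depend on the order of its points. By exchangeability, the error probability is the expected fraction of mistakes on $m+1$ independent examples. Theorem 3 bounds this fraction, since its proof uses $\kappa$ and $N$ only as upper bounds. □

**Remark 2.1.** Positive semidefiniteness is essential. If $K$ is a symmetric $N\times N$ Hadamard matrix, every sign vector equals $Kc$ with $\|c\|_1\le\sqrt N$. The budget $R=\sqrt N$ then forces $R^2$ mistakes.

Advance knowledge of the pool is also essential against an adversary. It can present $n$ orthonormal points, force $n$ mistakes, and only then reveal one unit vector that separates them with budget $\sqrt n$.

**Remark 2.2.** The results do not follow from Novikoff's theorem for a better kernel. Take the linear kernel on the basis vectors of $\mathbb R^n$ and the normalized rows of a Hadamard matrix. Let $R=\sqrt n$. Then $\mathcal L_R$ realizes every row as a labeling of the basis vectors. By Forster (2002), any realization of these labelings by unit vectors has margin at most $1/\sqrt n$. Thus Novikoff's bound is at least $R^2$ for every kernel, whereas Theorem 3 gives $O(R\sqrt{\log R})$.

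**Remark 2.3.** Our theorems concern the hypothesis set and the optimal value of the LP-SVM. They make no claim about the online performance of the unperturbed minimizer of (1.1).

## 3 Stepping Stone and Shattered Sets

We begin with the hard margin form of Lemma 3.1 of Wu and Zhou (2005). It is valid on any input space.

**Lemma 3.1.** *A finite sequence separated by $\mathcal Q_R$ is separated by $\mathcal L_R$.*

*Proof.* Let $g$ have the least norm subject to $y_ig(x_i)\ge1$ for all $i$. The KKT conditions give $g=\sum_i\alpha_iy_iK_{x_i}$, where $\alpha_i\ge0$ and $\alpha_i(y_ig(x_i)-1)=0$. Hence $\sum_i\alpha_i=\sum_i\alpha_iy_ig(x_i)=\|g\|_K^2\le R$. □

For a subspace $E\subset\mathcal H_K$, put $\delta_E=\max_x\mathrm{dist}(K_x,E)$.

**Lemma 3.2.** *We have $d(R)\le\min_E\{\dim E+R\delta_E^2\}\le2d(R)$.*

*Proof.* Computing in an eigenbasis of $T_\mu$ shows that

$$\sum_j\min\{1,R\lambda_j(\mu)\}=\min_{0\preceq P\preceq I}\big\{\operatorname{tr}P+R\operatorname{tr}\big(T_\mu(I-P)\big)\big\}.$$

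The expression in braces is affine in each of $P$ and $\mu$. The minimax theorem gives

$$d(R)=\min_{0\preceq P\preceq I}\Big\{\operatorname{tr}P+R\max_x\langle K_x,(I-P)K_x\rangle_K\Big\}.\tag{3.1}$$

Taking $P$ to be an orthogonal projection proves the first inequality.

For the second, let $P$ attain the minimum. Let $E$ be spanned by its eigenvectors with eigenvalue at least $1/2$, and let $\Pi$ project onto $E$. Then $\dim E\le2\operatorname{tr}P$ and $I-\Pi\preceq2(I-P)$. □

We say that $\mathcal F$ *shatters* a set if its functions take every pattern of values $\pm1$ on that set.

**Lemma 3.3.** *If $\kappa^2R\ge1$, some set of at least $d(R)/16$ points is shattered by both $\mathcal Q_R$ and $\mathcal L_R$.*

*Proof.* Write $d=d(R)$. If $d<4$, take one point with $K(x,x)=\kappa^2$ and use the functions $\pm K_x/\kappa^2$.

Suppose $d\ge4$, and put $j=\lceil d/2\rceil\le\dim\mathcal H_K$. Choose $t_1,\dots,t_j\in X$ with the largest Gram determinant. Let $E_i$ be the span of the $K_{t_l}$ with $l\ne i$. By maximality, $K_{t_i}$ is at least as far from $E_i$ as any $K_x$. Lemma 3.2 therefore gives

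$$\mathrm{dist}(K_{t_i},E_i)^2=\delta_{E_i}^2\ge\frac{d-(j-1)}R>\frac d{2R}.$$

Let $g_i$ be the component of $K_{t_i}$ orthogonal to $E_i$, divided by its squared norm. Then $g_i(t_i)=1$, $g_i(t_l)=0$ for $l\ne i$, and $\|g_i\|_K^2<2R/d$.

Put $n=\lfloor d/4\rfloor$. For independent random signs $\epsilon_i$,

$$\mathbf E\Big\|\sum_{i=1}^n\epsilon_ig_i\Big\|_K^2<\frac R2.$$

By Markov's inequality, $\mathcal Q_R$ takes more than $2^{n-1}$ patterns of values $\pm1$ on $t_1,\dots,t_n$. By the Sauer–Shelah lemma, a family that shatters no set of size at least $n/2$ has at most $\sum_{i<n/2}\binom ni\le2^{n-1}$ patterns. So $\mathcal Q_R$ shatters a set of size $s\ge n/2\ge d/16$.

Let $D\subset\mathbb R^s$ consist of the restrictions of $\mathcal L_R$ to this set. It is compact and convex. By Lemma 3.1, for every sign vector $\epsilon$ there is $v\in D$ with $\epsilon_iv_i\ge1$ for all $i$. Thus $\max_{v\in D}\langle a,v\rangle\ge\|a\|_1$ for all $a\in\mathbb R^s$. The separation theorem shows that $D\supset[-1,1]^s$. □

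**Lemma 3.4.** *If $\mathcal F$ shatters $s$ points, then $\mathcal M(\mathcal F)\ge s$, and $\mathrm{Reg}_m(\mathcal F)\ge\frac12\sqrt{sm}$ for $m\ge s$.*

*Proof.* For the first claim, present each point once and contradict every prediction.

For the second, present each point $r=\lfloor m/s\rfloor$ times, and fill the remaining rounds with any of these points. Use independent fair labels. Every learner has expected loss $m$.

Consider the function whose value at each point is the majority of its first $r$ labels. Its expected loss is $m-s\,\mathbf E|\epsilon_1+\dots+\epsilon_r|$. By Khintchine's inequality, the expected regret is at least $s\sqrt{r/2}\ge\frac12\sqrt{sm}$. □

## 4 Loss Decomposition

In this section the inputs are vectors $\phi_i$ with $\|\phi_i\|\le1$ in a finite dimensional Euclidean space $H$. Fix a subspace $U\subset H$, a number $\eta>0$, and a proper, lower semicontinuous, convex function $J:H\to[0,\infty]$. Lebesgue measure $du$ on any subspace is normalized by $\int e^{-\|u\|^2/2}du=1$.

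For $i\ge0$ and $u\in U$, define

$$A_i(w)=J(w)+\eta\sum_{l=1}^iV(y_l,\langle w,\phi_l\rangle),\qquad F_i(u)=\min_{w\in H}\big\{A_i(w)+\tfrac12\|w-u\|^2\big\}.\tag{4.1}$$

The minimizer $w_i(u)$ is unique and continuous in $u$. It is an SVM solution regularized toward $u$. Put

$$Z_i=\int_Ue^{-F_i(u)}du,\qquad d\nu_i=Z_i^{-1}e^{-F_i(u)}du,$$

and assume $Z_0<\infty$.

In round $i$ the learner forms $h_i(u)=\langle w_{i-1}(u),\phi_i\rangle$. Its real valued prediction is

$$p_i=\int\pi(h_i)\,d\nu_{i-1}.$$

Its binary prediction is the majority value of $\operatorname{sgn}h_i$ under $\nu_{i-1}$, where $\operatorname{sgn}0=1$. Let $q_i=\nu_{i-1}\{\operatorname{sgn}h_i\ne y_i\}$. A mistake implies $q_i\ge1/2$.

The construction combines exponential weights with regularized minimization (Cesa-Bianchi and Lugosi 2006). Its cost splits into three terms:

$$B(w)=J(w)+\tfrac12\mathrm{dist}(w,U)^2+\log Z_0.$$

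**Proposition 4.1.** *Let $w\in H$ and $L(w)=\sum_{i=1}^mV(y_i,\langle w,\phi_i\rangle)$. For every sequence of examples:*

(i) $\sum_{i=1}^mV(y_i,p_i)\le L(w)+B(w)/\eta+\eta m$.

(ii) *If $\eta=1$, at most $5(L(w)+B(w))$ rounds have $q_i\ge0.47$.*

*Proof.* Fix $u$ and $v\in H$, and put $r=\|v-w_{i-1}(u)\|$. Strong convexity gives

$$A_{i-1}(v)+\tfrac12\|v-u\|^2\ge F_{i-1}(u)+\tfrac12r^2.$$

Also $V(y_i,\langle v,\phi_i\rangle)\ge V(y_i,h_i(u))-r$. Since $r^2/2-\eta r\ge-\eta^2/2$ and $V\ge0$, we obtain

$$F_i(u)-F_{i-1}(u)\ge\max\big\{0,\ \eta V(y_i,h_i(u))-\eta^2/2\big\}.\tag{4.2}$$

Next, integrate the inequality $e^{-F_m(u)}\ge e^{-A_m(w)-\|w-u\|^2/2}$ over $U$. This gives $Z_m\ge e^{-A_m(w)-\mathrm{dist}(w,U)^2/2}$, and hence

$$\sum_{i=1}^m\log\frac{Z_{i-1}}{Z_i}\le\eta L(w)+B(w).\tag{4.3}$$

For (i), note that $V(y_i,h_i)\ge\xi:=1-y_i\pi(h_i)$. The variable $\xi$ lies in $[0,2]$ and has mean $V(y_i,p_i)$ under $\nu_{i-1}$. By (4.2) and Hoeffding's lemma,

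$$\log\frac{Z_i}{Z_{i-1}}\le\frac{\eta^2}2+\log\int e^{-\eta\xi}d\nu_{i-1}\le-\eta V(y_i,p_i)+\eta^2.$$

Sum over $i$ and apply (4.3).

For (ii), $\operatorname{sgn}h_i\ne y_i$ implies $V(y_i,h_i)\ge1$. So (4.2) yields

$$Z_i/Z_{i-1}\le1-q_i(1-e^{-1/2}).$$

The right side is always at most 1, and it is less than $e^{-1/5}$ when $q_i\ge0.47$. The claim follows from (4.3). □

## 5 Gaussian Volume Inequalities

It remains to estimate $Z_0$. For a compact convex set $W$ in a Euclidean space, let

$$\mathcal W(W)=\int e^{-\mathrm{dist}(u,W)^2/2}du=\mathbf E\exp\Big(\max_{w\in W}\big\{\langle g,w\rangle-\tfrac12\|w\|^2\big\}\Big),$$

where $g$ is standard Gaussian. Up to scaling, this is the *Wills functional*. Mourtada (2023) identified its logarithm with the minimax regret for logarithmic loss in the Gaussian sequence model. The related Gaussian width serves as a potential in Bubeck et al. (2020).

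The functional $\mathcal W$ is increasing in $W$ and multiplicative on orthogonal products. For an interval of length $a$ it is at most $1+a/2$. We also need the following known inequality.

**Lemma 5.1** (McMullen 1991; Vitale 1996). *For every compact convex $W$,*

$$\log\mathcal W(W)\le\mathbf E\max_{w\in W}\langle g,w\rangle.$$

Suppose $W$ is the symmetric convex hull of $N$ vectors of norm at most $a$. The usual bound for Gaussian maxima then gives

$$\log\mathcal W(W)\le\mathbf E\max_{w\in W}\langle g,w\rangle\le a\sqrt{2\log2N}.\tag{5.1}$$

The radius $a$ enters to the first power. To exploit the spectrum as well, we change the geometry of $\mathcal H_K$.

**Lemma 5.2.** *Let $\kappa^2R\ge1$, and let $\mathcal F$ be $\mathcal L_R$ or $\mathcal Q_R$. There are a positive definite operator $S$ on $H=\mathcal H_K$ and a subspace $U$ with the following properties.*

(i) *The vectors $\phi(x)=S^{-1}K_x$ have norm at most 1, and $\langle Sf,\phi(x)\rangle=f(x)$.*

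(ii) *If $J=0$ on $S\mathcal F$ and $J=\infty$ elsewhere, then $B(Sf)\le2\Lambda d(R)$ for all $f\in\mathcal F$.*

*Proof.* By Lemma 3.2, choose $E$ so that $k=\dim E$ and $\delta=\delta_E$ satisfy $k+R\delta^2\le2d(R)$. Let $\Pi$ project onto $E$, and set

$$S=\sqrt2\,\big(\kappa\Pi+\delta(I-\Pi)\big).$$

If $\delta=0$, then $E=\mathcal H_K$ and the second term is absent. The components of $\phi(x)$ in $E$ and $E^\perp$ each have squared norm at most $1/2$. This proves (i).

For either choice of $\mathcal F$, its members satisfy $\|f\|_K\le\kappa R$. For $\mathcal Q_R$ this uses $\sqrt R\le\kappa R$. Hence $\Pi S\mathcal F$ lies in a cube $W_1\subset E$ of side $2\sqrt2\kappa^2R$, and

$$\log\mathcal W(W_1)\le k\log(1+2\kappa^2R)\le k\Lambda.$$

For $\mathcal F=\mathcal L_R$, take $U=H$. The set $W_2=(I-\Pi)S\mathcal L_R$ is the symmetric convex hull of the vectors $\sqrt2R\delta(I-\Pi)K_t$. Their norms are at most $\sqrt2R\delta^2$. Since $S\mathcal L_R\subset W_1\times W_2$, (5.1) gives

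$$B(Sf)=\log\mathcal W(S\mathcal L_R)\le k\Lambda+2R\delta^2\sqrt{\log2N}\le\Lambda(k+R\delta^2).$$

For $\mathcal F=\mathcal Q_R$, take $U=E$. Then $Z_0\le\mathcal W(W_1)$ and $\frac12\mathrm{dist}(Sf,E)^2\le\delta^2\|f\|_K^2\le R\delta^2$. Since $\Lambda\ge1$, we again have $B(Sf)\le\Lambda(k+R\delta^2)$. □

The two cases show why the models agree. For the linear model, one factor $\delta$ comes from the input and one from the center. For the quadratic model, the factor from the input is squared. Both give $R\delta^2$.

**Remark 5.1.** Proposition 4.1 and Lemma 5.1 apply to any compact convex set. Consider $n\times n$ matrices of trace norm at most $\tau$, with single entries as inputs. The Gaussian width is at most $2\tau\sqrt n$, so the regret is at most $(8\tau\sqrt n\,m)^{1/2}$. For our loss, this removes the factor $\sqrt{\log n}$ from the bound of Hazan et al. (2017). For independent samples, Shamir and Shalev-Shwartz (2014) had found a square root dependence on $\tau$ for bounded losses.

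## 6 Mistake and Regret Analysis

*Proof of Theorem 1.* The first inequality follows from Lemmas 3.3 and 3.4, and the second from Lemma 3.1. For the third, run the learner of Section 4 with $\eta=1$ and the choices of Lemma 5.2. If $f\in\mathcal L_R$ separates the sequence, then $L(Sf)=0$. Proposition 4.1(ii) bounds the number of mistakes by $5B(Sf)\le10\Lambda d(R)$. □

*Proof of Theorem 2.* The lower bound follows from Lemmas 3.3 and 3.4 with $s=\lceil d(R)/16\rceil\le m$. By Lemma 5.2 and Proposition 4.1(i), the regret is at most $2\Lambda d(R)/\eta+\eta m$. Take $\eta=\sqrt{2\Lambda d(R)/m}$. □

*Proof of Proposition 2.1.* The subspace $E$ is obtained from the semidefinite program (3.1). Each value of $F_i$ is given by a convex quadratic program of size polynomial in $N$ and $m$.

We use the following result of Applegate and Kannan (1991). Let $F$ be convex and $L$-Lipschitz on a cube of side $D$ in $\mathbb R^n$. Then the density proportional to $e^{-F}$ can be sampled, within total variation $\theta$, using a number of evaluations of $F$ polynomial in $n$, $LD$ and $1/\theta$.

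Here $U=H$, and $S\mathcal L_R$ lies in the ball of radius $\rho=2\kappa^2R$. The function $F_i$ is convex, with gradient $u-w_i(u)$ of norm at most $\|u\|+\rho$. If $u^*$ minimizes $A_i$, then (4.1) gives

$$\tfrac12(\|u\|-\rho)_+^2\le F_i(u)-A_i(u^*)\le\tfrac12\|u-u^*\|^2.$$

So a cube with side polynomial in $N$, $\rho$ and $1/\theta$ carries all but $\theta$ of $\nu_i$, and the sampling result applies.

By Hoeffding's inequality, polynomially many samples estimate every $p_i$ within $1/m$ and every vote proportion within $0.03$, with confidence $1-\varepsilon$. The total loss then changes by at most 1. Every mistake still has $q_i\ge0.47$, so Proposition 4.1(ii) applies unchanged. □

*Proof of Theorem 3.* Let $H=U=\mathcal H_K\oplus\mathbb R$ and $\eta=1$. Represent an input by $\phi(x)=(K_x/\kappa,1)/\sqrt2$, and the function $f+b$ by $w=\sqrt2(\kappa f,b)$. Put

$$|w|_*=\Omega(f)+|b|/\kappa^2,\qquad\tau=4\ell\kappa^2,\qquad J(w)=\tau|w|_*.$$

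The set $W_r=\{|w|_*\le r\}$ is the symmetric convex hull of $N+1$ vectors of norm at most $\sqrt2\kappa^2r$. By (5.1), $\mathcal W(W_r)\le e^{\tau r/2}$.

For any $w$ and $u$, we have $w\in W_r$ whenever $r\ge|w|_*$. Therefore

$$e^{-\tau|w|_*-\|w-u\|^2/2}\le\int_0^\infty\tau e^{-\tau r}e^{-\mathrm{dist}(u,W_r)^2/2}\,dr.$$

Maximize over $w$ and integrate over $u$ to get

$$Z_0\le\int_0^\infty\tau e^{-\tau r/2}dr=2.$$

Since $|f|\le\kappa^2\Omega(f)$, truncating $b$ to the range $|b|\le1+\kappa^2\Omega(f)$ increases no hinge loss. For such $b$,

$$B(w)\le2\tau\Omega(f)+\tau/\kappa^2+\log2=8\ell\kappa^2\Omega(f)+4\ell+\log2.$$

Apply Proposition 4.1(ii), and note that $20\ell+5\log2\le24\ell$. The last assertion holds because $\Omega(\sum_j\alpha_jy_jK_{x_j})\le\sum_j\alpha_j$. □

The remaining proof follows the perturbed leader method of Kalai and Vempala (2005). Gaussian process perturbations were used by Block et al. (2022), and a related monotonicity argument by Suggala and Netrapalli (2020). Here the projection makes the stability term independent of $R$.

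*Proof of Theorem 4.* Put $W=\kappa\mathcal L_R$ and $\phi_i=K_{x_i}/\kappa$. Realize $G_t=\kappa\langle g,K_t\rangle_K$ with $g$ standard Gaussian in $\mathcal H_K$. Let $w_i(g)$ minimize

$$\sum_{l\le i}V(y_l,\langle w,\phi_l\rangle)-\sigma\langle g,w\rangle$$

over $W$. The optimal value is a finite concave function of $g$, so it is differentiable almost everywhere. Wherever it is differentiable, the minimizer is unique. In particular, $f_i(x_i)=\langle w_{i-1}(g),\phi_i\rangle$ almost surely.

Induction on $m$ gives, for every $w\in W$,

$$\sum_{i=1}^mV(y_i,\langle w_i(g),\phi_i\rangle)\le L(w)+\sigma\langle g,w_0(g)-w\rangle.\tag{6.1}$$

By (5.1), the last term has expectation at most $\sigma\omega$.

Fix $i$, and let $A$ be the objective that defines $w_{i-1}(g)$. Put

$$v=w_i(g),\quad v'=w_{i-1}(g+y_i\phi_i/\sigma),\quad a=y_i\langle v,\phi_i\rangle,\quad a'=y_i\langle v',\phi_i\rangle.$$

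If $v\ne v'$, optimality and uniqueness give

$$A(v)+(1-a)_+\le A(v')+(1-a')_+,\qquad A(v')-a'<A(v)-a.$$

Adding these yields $\max\{1,a\}<\max\{1,a'\}$. Thus $a\le a'$ almost surely.

Let $\psi(g)=1-y_i\pi(\langle w_{i-1}(g),\phi_i\rangle)$ be the learner's loss in round $i$. We have shown that

$$\psi(g+y_i\phi_i/\sigma)=1-\pi(a')\le(1-a)_+.$$

The function $\psi$ takes values in $[0,2]$. The laws of $g$ and $g+y_i\phi_i/\sigma$ differ by at most $1/(2\sigma)$ in total variation. Consequently,

$$\mathbf E\,\psi(g)\le\mathbf E\,V(y_i,\langle w_i(g),\phi_i\rangle)+1/\sigma.$$

Summing over $i$ and using (6.1) bounds the expected regret by $\sigma\omega+m/\sigma=2\sqrt{m\omega}$. □
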